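# Sparse Packetized Predictive Control under Fast Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider packetized predictive control over an erasure channel with bounded dropouts, where each packet is a sparsest input sequence whose quadratic cost is within a tolerance of the optimum. The plant is a noise-free, controllable, single-input linear system of order at least two. It is sampled with a small period $h$, and the prediction horizon covers at least a fixed time. In this setting, the stability theorem of Nagahara, Quevedo and Østergaard allows a relative tolerance of order $h^2$, and no argument using only the cost constraint can allow more than order $h$. We prove that a small tolerance *independent of $h$ and of the horizon* gives exponential stability, provided that ties between sparsest packets are broken by a least-squares test. At this tolerance the number of nonzero entries is also bounded independently of $h$ and of the horizon. The stability guarantee extends to orthogonal matching pursuit followed by one extra least-squares solve. If ties are broken arbitrarily, a tolerance of order $h^{2/3}$ is admissible under a regularity condition. This order is best possible when the continuous-time plant has a nonnegative real eigenvalue.

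## 1 Introduction

Networked control systems close their loops over links that lose data and carry few bits. Packetized predictive control (PPC) copes with the losses by sending a sequence of future inputs at every step, so that the actuator has something to apply when later packets fail to arrive [3, 4]. The price is a longer packet. Nagahara, Quevedo and Østergaard [1] proposed to send a sparsest sequence among the *feasible* ones, that is, those whose cost at state $x$ exceeds the optimum by at most $x^\top\mathcal Ex$. Their main theorem [1, Theorem 4.2], proved in [2], gives asymptotic stability under bounded dropouts when $\mathcal E$ is below an explicit multiple of the Riccati matrix $P$. This multiple, the *relative tolerance*, decides how sparse the packets can be.

We enlarge the admissible tolerance for plants obtained by sampling with a small period $h$, when the horizon covers at least a fixed time. The optimization problem, the actuator and the dropout assumption are those of [1]. For plants that are regular in the sense of Section 4, the orders of magnitude as $h\to0$ are as follows.

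| Packets for which stability is guaranteed | Relative tolerance | Nonzero entries in a sparsest packet, worst state |
|---|---|---|
| All feasible packets, by [1, 2] | $h^2$ | $h^{-1}$ |
| All feasible packets, best possible | $h$ | $h^{-1/2}$ |
| All sparsest feasible packets (Theorem 4.3(b)) | $h^{2/3}$ | $h^{-1/3}$ |
| Feasible packets passing a least-squares test (Theorem 4.3(a)) | $1$ | $1$ |

The last two rows are the contribution of this paper. Both lie in a range where some feasible packets fail to stabilize, so the proofs must use the structure of sparse optimizers. Roughly, at tolerance $\epsilon$ a sparsest packet has about $\epsilon^{-1/2}$ nonzero entries, each worth about $\epsilon^{3/2}$ in cost. It therefore cannot waste much more than $\epsilon^{3/2}$ in its first step, while one step of optimal control gains about $h$. The least-squares test removes even this waste. The last row does not need regularity.

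The closest earlier works are [1, 2] and their extensions to delays [5] and disturbances [6]. The stability proofs for $\ell^0$ packets in [2, 6] use only feasibility, and [2] leaves sparsity bounds as future work. Cardinality constraints also appear in finite-horizon LQ control [7] and, across actuators, in predictive control [8]. The risk that a receding-horizon sparse controller postpones its action forever is noted in [9] for an $\ell^1$ cost, and it is the mechanism behind our counterexample.

Three classical ideas are used below. Proposition 4.2(a) is a Lyapunov argument of the kind usual in suboptimal predictive control [10]. Lemma 4.4 is a sampled version of the slow–fast splitting in cheap control [11]. Our exchange argument is inspired by the equidistribution of error in free-knot approximation [12] and optimal quantization [13].

Section 2 describes the control loop and Section 3 the packets. Section 4 states and proves the stability theorem. Section 5 treats orthogonal matching pursuit (OMP), Section 6 treats sparsity, performance and sharpness, and Section 7 concludes.

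**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm, and $\|x\|_P^2=x^\top Px$. The support of $u$ is $\operatorname{supp}u$ and its size is $\|u\|_0$. For integers, $[p,q)=\{p,\dots,q-1\}$. Positive constants $c,C$ may change from line to line. They depend only on the data $A_c,B_c,Q,T$ introduced below, and never on $h$, $N$, the tolerance or the state. We write $X\asymp Y$ if $cY\le X\le CY$.

## 2 Packetized Control of a Sampled Plant

The plant is

$$x(k+1)=Ax(k)+Bu(k),\qquad x(k)\in\mathbb R^n,\quad u(k)\in\mathbb R,\tag{1}$$

with $(A,B)$ reachable. Section 3 and Proposition 4.2 apply to any such plant. Elsewhere, $n\ge2$ and (1) is the zero-order-hold model of a controllable pair $(A_c,B_c)$:

$$A=e^{hA_c},\qquad B=\int_0^he^{tA_c}B_c\,dt.\tag{2}$$

This model is reachable for all small $h>0$.

At time $k$ the controller computes a packet $u=(u_1,\dots,u_N)$ from $x(k)$ and sends it over an erasure channel. A packet that arrives replaces the contents of a buffer at the actuator. The actuator applies $u_1$ at once, and then $u_2,u_3,\dots$ until another packet arrives. No acknowledgements are used.

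## 3 Sparse and Prompt Control Packets

Given a state $x$ and a packet $u$, define the predictions $x_0=x$, $x_j=Ax_{j-1}+Bu_j$, and the cost

$$J(x,u)=\|x_N\|_P^2+\sum_{j=1}^{N-1}\|x_j\|_Q^2 .$$

Here $Q>0$, and $P>0$ solves

$$P=A^\top PA-A^\top PB(B^\top PB)^{-1}B^\top PA+Q.\tag{3}$$

With $W=P-Q+\mathcal E$ and $\mathcal E\ge0$, the problem posed in [1] is

$$(\mathbf P_0):\qquad \min_{u\in\mathbb R^N}\|u\|_0\quad\text{subject to}\quad J(x,u)\le x^\top Wx .$$

Put $\kappa_h=PB/\sqrt{B^\top PB}$ and $y_j=\kappa_h^\top x_j$. Completing the square in (3), as in [2], gives $\|x_j\|_P^2=\|x_{j-1}\|_P^2-\|x_{j-1}\|_Q^2+y_j^2$. Hence

$$\|x_m\|_P^2=\|x\|_P^2-\sum_{j=0}^{m-1}\|x_j\|_Q^2+\sum_{j=1}^my_j^2 .\tag{4}$$

Taking $m=N$ shows that a packet is feasible exactly when

$$\sum_{j=1}^Ny_j^2\le x^\top\mathcal Ex.\tag{5}$$

The map $u\mapsto(y_1,\dots,y_N)$ is a triangular affine bijection. Thus feasible packets exist and $J$ is strictly convex in $u$. Identity (4) also shows that $\|x\|_P^2$ is the minimum of $\sum_{j\ge0}\|x_j\|_Q^2$ over all input sequences, so the positive definite solution of (3) is unique.

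Problem $(\mathbf P_0)$ usually has many solutions, and we now describe a way to choose among them. For $S\subseteq\{1,\dots,N\}$, let $u_S$ minimize $J(x,\cdot)$ over packets with support contained in $S$. Let $S^\flat$ be $S$ with its smallest element replaced by $1$, and put $\emptyset^\flat=\emptyset$.

**Definition 3.1.** A packet is *prompt* if it equals $u_S$ for some $S$ with $J(x,u_S)\le J(x,u_{S^\flat})$.

**Remark 3.2.** Promptness costs no sparsity. If $u$ is feasible with support $S$, then the cheaper of $u_S$ and $u_{S^\flat}$ is feasible and has at most $\|u\|_0$ nonzero entries. It is prompt because $(S^\flat)^\flat=S^\flat$. In particular, $(\mathbf P_0)$ always has a prompt solution.

## 4 Stability Analysis

Let $k_0<k_1<\cdots$ be the times at which packets arrive.

**Assumption 4.1 (Bounded dropouts).** We have $k_0=0$ and $k_{i+1}-k_i\le N$ for all $i$.

For $k_i<k\le k_{i+1}$, the state $x(k)$ then equals the prediction $x_{k-k_i}$ made at time $k_i$. We call a class of packets *stabilizing* if the loop is globally asymptotically stable for every such dropout pattern and every way of choosing packets from the class. We first record what feasibility alone can give.

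**Proposition 4.2.** *Let $(A,B)$ be any reachable pair.*

*(a) If $\mathcal E<Q$, the feasible packets are stabilizing.*

*(b) There are $x_*\ne0$ and $u_*$ with $Ax_*+Bu_*=x_*$. If $x_*^\top\mathcal Ex_*\ge\|x_*\|_Q^2$, the feasible packets are not stabilizing.*

*Proof.* By (4) and (5), $\|x_m\|_P^2\le\|x\|_P^2-x^\top(Q-\mathcal E)x$ for $1\le m\le N$, which proves (a).

For (b), the matrix $[A-I,\ B]$ has a nonzero null vector $(x_*,u_*)$, and $x_*\neq0$ since $B\ne0$. At $x_*$, take $u_1=u_*$ and choose the other entries so that $y_2=\dots=y_N=0$. By (4), $y_1^2=\|x_*\|_Q^2$, so this packet is feasible. Without dropouts it keeps the state at $x_*$. ∎

The condition in [1, 2] is

$$0<\mathcal E<\frac{(1-\rho)^2}{c_1(1-\rho^N)}\,P,\qquad \rho=1-\lambda_{\min}(QP^{-1}),\tag{6}$$

where $c_1$ is the maximum of $\|x_m\|_P^2/J(0,u)$ over $1\le m\le N$ and $u\ne0$, with $x=0$. By (4), $c_1\le1$, and a packet supported at $N$ gives equality. So (6) implies $\mathcal E<Q$. For the plant (2), Lemma 4.4 below gives $1-\rho\asymp h$. The factor in (6) is therefore of order $h^2$ when $Nh$ is bounded below.

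Lemma 4.4 also shows that $\kappa=\lim_{h\to0}\kappa_h$ exists and is nonzero. We call the plant *regular* (for the given $Q$) if $\kappa$ is not a left eigenvector of $A_c$. For example, it is regular for every $Q$ if $A_c$ has at least two eigenvalues, counted with multiplicity, in the closed right half-plane.

**Theorem 4.3 (Exponential Stability).** *Let $(A_c,B_c)$ be controllable with $n\ge2$, and fix $Q>0$ and $T>0$. There are $\epsilon_0,h_0,c,C>0$, depending only on these data, with the following property. Suppose that Assumption 4.1 holds and that the controller is designed as follows.*

1. *Take any period $0<h\le h_0$ and any horizon $N\ge T/h$.*
2. *Compute $P$ from (2) and (3), and put $W=P-Q+\mathcal E$.*
3. *Use one of these two rules:*
   - *(a) Take $0\le\mathcal E\le\epsilon_0P$ and send any feasible prompt packet, for instance a prompt solution of $(\mathbf P_0)$.*
   - *(b) If the plant is regular, take $0\le\mathcal E\le\epsilon_0h^{2/3}P$ and send any solution of $(\mathbf P_0)$.*

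*Then, for every initial state and every $k\ge0$,*

$$\|x(k)\|_P\le Ce^{-ck/N}\|x(0)\|_P.\tag{7}$$

The rest of this section contains the proof. We may assume $T\le1$. Throughout, $h$ is small and $Nh\ge T$.

### 4.1 A Normal Form

**Lemma 4.4.** *There are linear coordinates $(\eta,y)\in\mathbb R^{n-1}\times\mathbb R$, depending smoothly on $h$ up to and including $h=0$, in which for $h>0$*

$$\begin{aligned}\eta_{j+1}&=\eta_j+h(F\eta_j+gy_j),\\ y_{j+1}&=y_j+h(f^\top\eta_j+ay_j)+\beta h\,u_{j+1},\end{aligned}\tag{8}$$

$$h\|x\|_P^2=|\eta|^2+hy^2,\qquad y=\kappa_h^\top x.\tag{9}$$

*The coefficients $F,g,f,a$ and $\beta>0$ are smooth in $h$. For a constant $\alpha>0$ we have $\|I+hF\|\le\gamma:=1-\alpha h$.*

*Proof.* The quantities $b=B/h$ and $(A-I)/h$ extend smoothly to $h=0$, with values $B_c$ and $A_c$. Complete $b$ to a basis with $n-1$ fixed vectors. Let $(z,\xi)$ be the resulting coordinates, with $\xi$ the coefficient of $b$. Then $z^+=z+h(A_1z+a_2\xi)$, and at $h=0$ the pair $(A_1,a_2)$ is controllable by the Hautus test. For symmetric $X$, consider the quadratic form

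$$\Psi(z,\xi)=\|x\|_Q^2+2z^\top X(A_1z+a_2\xi)+h(A_1z+a_2\xi)^\top X(A_1z+a_2\xi).$$

At $h=0$, the condition $\min_\xi\Psi\equiv0$ is the continuous-time Riccati equation of a controllable pair with a positive definite weight. It has a stabilizing solution $X_0>0$. Its derivative with respect to $X$ at $X_0$ is the Lyapunov operator of a Hurwitz matrix, and so is invertible. The implicit function theorem gives a smooth $X(h)>0$ with $\min_\xi\Psi\equiv0$. Thus $\Psi=\beta^2(\xi+w^\top z)^2$, with $\beta>0$ and $w$ smooth in $h$.

Set $\eta=X^{1/2}z$ and $y=\beta(\xi+w^\top z)$. This gives (8) and

$$\|x\|_Q^2+h^{-1}|\eta^+|^2=h^{-1}|\eta|^2+y^2.\tag{10}$$

The input does not affect $\eta^+$ and can make $y^+$ zero. Hence the positive definite form on the right of (10) solves (3), and (9) follows by uniqueness. Setting $y=0$ in (10) gives $|(I+hF)\eta|^2\le(1-2\alpha h)|\eta|^2$ for some $\alpha>0$. ∎

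Write $F_0,g_0,f_0,a_0$ for the coefficients at $h=0$. They are the blocks of $A_c$ in these coordinates. The matrix $F_0$ is Hurwitz, the pair $(F_0,g_0)$ is controllable, and regularity means $f_0\ne0$. If $f_0=0$, then $A_c$ has at least $n-1$ stable eigenvalues, which justifies the criterion given before Theorem 4.3.

For a regular plant, let $\Pi$ be the orthogonal projection whose kernel is the unobservable subspace of $(f_0^\top,F_0)$. Otherwise let $\Pi=I$. In both cases $\ker\Pi$ is a proper $F_0$-invariant subspace, so

$$\|\Pi F(I-\Pi)\|\le Ch,\qquad|\Pi g|\ge c.\tag{11}$$

Define the *excess* of a packet, and its share on an interval, by

$$\Delta(u)=h\sum_{j=1}^Ny_j^2,\qquad\Delta[p,q)=h\sum_{j=p}^{q-1}y_j^2 .$$

Minimizing $J$ is the same as minimizing $\Delta$. The vector $\eta_1$ does not depend on $u$, and (10) gives $|\eta_1|^2=h\|x\|_P^2-h\|x\|_Q^2$. By (8) and the Cauchy–Schwarz inequality,

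$$|\eta_{m+1}-(I+hF)^m\eta_1|\le Ch\sum_{j=1}^m\gamma^{m-j}|y_j|\le C\sqrt{\Delta(u)},\qquad 0\le m\le N.\tag{12}$$

The *duration* of $[p,q)$ is $(q-p)h$. We call $[p,q)$ a *run* if $u_j=0$ for $p<j<q$.

We also need to steer with few entries. For every small fixed $\sigma>0$, the pair $(e^{\sigma A_c},B_c)$ is controllable, because $(e^{\sigma A_c}-I)/\sigma\to A_c$. Suppose that $h$ is small and that the indices $j_1<\dots<j_n$ have all spacings $(j_{i+1}-j_i)h$ close enough to $\sigma$. By continuity,

$$\big\|[A^{j_n-j_1}b,\ \dots,\ A^{j_n-j_{n-1}}b,\ b]^{-1}\big\|\le C,\qquad b=B/h.\tag{13}$$

So these $n$ entries can cancel a state deviation $d$ that arose a bounded time before $j_1$. The deviation stays below $C|d|$ and is zero from index $j_n$ on.

### 4.2 Local Changes to a Packet

In this subsection and the next we fix $\delta\in(0,1]$ and assume

$$|\eta_1|=1,\qquad|\Pi\eta_1|\ge\delta,\qquad\Delta(u)\le\epsilon,\qquad h\le\sqrt\epsilon,\tag{H}$$

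where $\epsilon$ is below a sufficiently small constant. The constants may depend on $\delta$, which in every application depends only on the data. By (12), $|\eta_j|\le2$ for $j\ge1$. Hence, for $i,j$ in the same run with $|i-j|h\le1$, (8) gives

$$|y_i-y_j|\le C|i-j|h\,(1+|y_j|).\tag{14}$$

**Lemma 4.5.** *Let the plant be regular and assume (H). Each of the time windows $[T/4,T/2]$ and $[3T/4,T]$ contains an interval $\mathcal I$ of constant length $\ell>0$ with two properties. It contains at least $c\epsilon^{-1/2}$ times $jh$ with $j\in\operatorname{supp}u$, and each of its subintervals of length $C\epsilon^{1/3}$ contains such a time.*

*Proof.* The function $\phi(t)=f_0^\top e^{tF_0}\eta_1$ is analytic, and vanishes identically exactly when $\Pi\eta_1=0$. Its maximum modulus on a window is therefore a norm of $\Pi\eta_1$, and is at least $c\delta$. Since $|\phi'|\le C$, we have $|\phi|\ge c$ on an interval $\mathcal I$ of constant length. By (12), $|f^\top\eta_j-\phi(jh)|\le C\sqrt\epsilon$ for $0<jh\le T$. So for $jh\in\mathcal I$, the numbers $f^\top\eta_j$ have one sign and modulus at least $c$.

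Cut the indices with $jh\in\mathcal I$ into runs at the points of $\operatorname{supp}u$. Suppose there are $r$ runs, with $d_1+1,\dots,d_r+1$ elements. On each run, (8) shows that $(1+ha)^{-j}y_j$ is monotone with steps of size at least $ch$. The run therefore contributes at least $c(d_ih)^3$ to $\Delta(u)$, and

$$\sum_{i=1}^r(d_ih)^3\le C\epsilon .$$

In particular $d_ih\le C\epsilon^{1/3}$, which gives the second property. By Hölder's inequality and $h\le\sqrt\epsilon$,

$$\ell/2\le\sum_{i=1}^r(d_i+1)h\le C(r\sqrt\epsilon)^{2/3}+r\sqrt\epsilon .$$

Thus $r\ge c\epsilon^{-1/2}$, and $\mathcal I$ contains at least $r-1$ support times. ∎

Changing an early entry can have an exponentially large effect at the end of a long horizon. The next lemma cancels that effect using entries that are already nonzero.

**Lemma 4.6 (Splicing).** *Let the plant be regular and assume (H). Let $1\le p<q$ with $qh\le T/2$, and let $t=(q-p)h$ be below a small constant. Suppose that $\tilde u$ agrees with $u$ outside $\{p,\dots,q\}$, and that its predictions satisfy $\tilde y_q=y_q$ and $|\tilde y_j|\le M$ on $[p,q)$. By altering $\tilde u$ only at indices $j\in\operatorname{supp}u$ with $jh\ge3T/4$, one obtains a packet $u'$ with*

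$$\Delta(u')\le\Delta(u)-\tfrac12\Delta[p,q)+Ct(M^2+\epsilon),\tag{15}$$

*where $\Delta[p,q)$ refers to $u$.*

*Proof.* Put $E=\Delta[p,q)$ and

$$D=h\sum_{j=p}^{q-1}|\tilde y_j-y_j|\le\sqrt{tE}+tM .$$

By (8), the two predictions at index $q$ differ by $(\tilde\eta_q-\eta_q,0)$, which has norm at most $CD$. Fix a small $\sigma\le\ell/n$. By Lemma 4.5, $\operatorname{supp}u$ contains $n$ indices with times in $[3T/4,T]$ whose spacings are within $C\epsilon^{1/3}$ of $\sigma$. Use them, as in (13), to cancel the difference. The resulting packet $u'$ satisfies $h\sum_{j\ge q}(y_j'-y_j)^2\le CD^2$, whatever the value of $N$. By the Cauchy–Schwarz inequality,

$$\Delta(u')\le\Delta(u)-E+tM^2+CD\sqrt\epsilon+CD^2 .$$

Finally, $CD\sqrt\epsilon\le E/4+C't(M^2+\epsilon)$, and $CD^2\le E/4+tM^2$ for small $t$. ∎

The following special case is called *resetting* $[p,q)$. Choose $\tilde u_p$ so that $\tilde y_p=0$, put $\tilde u_j=0$ for $p<j<q$, and choose $\tilde u_q$ so that $\tilde y_q=y_q$. We can take $M=Ct$, so

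$$\Delta(u')\le\Delta(u)-\tfrac12\Delta[p,q)+Ct(t^2+\epsilon).\tag{16}$$

A reset removes from the support all indices strictly between $p$ and $q$, and adds at most $p$ and $q$. It does not change the predictions before index $p$.

### 4.3 Sparsest Packets and Prompt Packets

The channel decides how much of a packet is applied, so we must control every initial segment. Define $\mu\ge0$ by

$$\mu^2=\max_{1\le m\le N}\frac1m\sum_{j=1}^my_j^2 .$$

**Lemma 4.7.** *Let the plant be regular, assume (H), and let $u$ solve $(\mathbf P_0)$ for some $\mathcal E$. Then $\Delta[p,q)\le C\epsilon^{3/2}$ whenever $qh\le T/4$ and $(q-p)h\le2\sqrt\epsilon$. Moreover,*

$$\mu^2\le C\big(\epsilon+\epsilon^{3/2}/h\big).$$

*Proof.* By Lemma 4.5, the window $[T/4,T/2]$ contains at least $c\epsilon^{-1/2}$ support times. Some five consecutive ones therefore span a time of at most $C\sqrt\epsilon$. Reset the interval from the first to the fifth. By (16), the new packet $u'$ satisfies

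$$\|u'\|_0\le\|u\|_0-3,\qquad\Delta(u')\le\Delta(u)+C\epsilon^{3/2}\le2\epsilon .$$

It has the same predictions as $u$ on $[p,q)$, and satisfies (H) with $2\epsilon$. Now reset $[p,q)$ in $u'$. The result $u''$ satisfies

$$\|u''\|_0\le\|u\|_0-1,\qquad\Delta(u'')\le\Delta(u)-\tfrac12\Delta[p,q)+C\epsilon^{3/2}.$$

Since $u$ is a sparsest feasible packet, $u''$ is infeasible, and so $\Delta(u'')>\Delta(u)$. This proves the first claim.

If $mh\le T/8$, cover $\{1,\dots,m\}$ by at most $1+mh/\sqrt\epsilon$ intervals of $\lceil\sqrt\epsilon/h\rceil$ indices each. This gives $h\sum_{j=1}^my_j^2\le C(\epsilon^{3/2}+\epsilon mh)$. If $mh>T/8$, then $m^{-1}\sum_{j=1}^my_j^2\le8\epsilon/T$ directly. ∎

**Lemma 4.8.** *Assume (H) and let $u$ be prompt. Whether or not the plant is regular,*

$$\mu^2\le C(\epsilon^{2/3}+h).$$

*If the plant is regular and $u$ also solves $(\mathbf P_0)$, then $\mu^2\le C\epsilon$.*

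*Proof.* Write $u=u_S$ as in Definition 3.1. Averages with $mh>T/8$ are at most $8\epsilon/T$, so it suffices to bound $y_j$ for $0<jh\le T/8$.

Suppose first that the plant is regular, and put $\lambda=\epsilon^{1/3}$. We show that $|y_j|\le C\lambda$. It is enough to place $j$ in a run $[p,q)$ of duration $t\le2\lambda$ with

$$\Delta[p,q)\le Ct\lambda^2.\tag{17}$$

Indeed, some index $i$ in that run then has $|y_i|\le C\lambda$, and (14) extends the bound to $j$. Cut $\{1,\dots,N\}$ into runs at the elements of $S$, and consider the run containing $j$.

*Case 1: its duration is at least $\lambda$.* Then $j$ lies in a subrun of duration between $\lambda$ and $2\lambda$. The excess on this subrun is at most $\epsilon=\lambda^3$, which gives (17).

In the other cases the run $[p,q)$ has duration $t<\lambda$. Then $qh\le T/2$, so $q\le N$ and $q\in S$.

*Case 2: $p\in S$.* Resetting $[p,q)$ keeps the support inside $S$, and so cannot lower the excess of $u_S$. Thus (16) gives (17).

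*Case 3: $p=1\notin S$.* Here $q=\min S$ and $qh\le2\lambda\le T/8$. Cases 1 and 2, applied to the index $q$, give $|y_q|\le C\lambda$. Put $\tilde u_2=\dots=\tilde u_q=0$ and keep the later entries of $u$. On $\{1,\dots,q\}$ the new prediction is the free motion from $(\eta_1,\tilde y_1)$, so

$$\tilde y_i=(1+O(t))\,\tilde y_1+O(t).$$

We can therefore choose $\tilde u_1$ so that $\tilde y_q=y_q$, and then $|\tilde y_i|\le C\lambda$ on $[1,q)$. Lemma 4.6 gives a packet $u'$ with support in $S^\flat$. By promptness, $\Delta(u)\le\Delta(u_{S^\flat})\le\Delta(u')$. Thus (15) gives (17).

If $u$ also solves $(\mathbf P_0)$, the same argument works with $\lambda=\sqrt\epsilon$. The only change is that Lemma 4.7 supplies the bound $C\lambda^3$ in Case 1.

Now suppose that the plant is not regular. If $S=\emptyset$, there is a single long run and Case 1 applies, since that case did not use regularity. Let $S\ne\emptyset$. The hyperplane $\ker\kappa^\top$ is invariant under $A_c$, and the restriction of $A_c$ to it is Hurwitz. On this hyperplane $|\kappa_h^\top x|\le Ch|x|$. Choose the first entry of a packet so that $x_1\in\ker\kappa^\top$, and set all other entries to zero. Since $|\eta_1|=1$, we have $|x_1|\le C$, and the predictions decay exponentially in $jh$. This packet has excess at most $Ch^2$. As $1\in S^\flat$, promptness gives $\Delta(u)\le Ch^2$, and so $y_j^2\le Ch$ for all $j\ge1$. ∎

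### 4.4 Proof of Theorem 4.3

Lemmas 4.7 and 4.8 say nothing when $\Pi\eta_1$ is small. We therefore use a Lyapunov function that does not need them in that region.

Put $\nu=\Pi g/|\Pi g|^2$ and $\zeta=(I-g\nu^\top)\eta$, so that $|\eta-\zeta|\le C|\Pi\eta|$. Since $\nu^\top g=1$, the variable $y$ drops out of the recursion for $\zeta$:

$$\zeta_{j+1}=(I+hF)\zeta_j+hFg\,\nu^\top\eta_j-hg\,\nu^\top F\eta_j .$$

With (8) and (11), this gives a constant $C_0$ such that

$$|\Pi\eta_{j+1}|\le\gamma|\Pi\eta_j|+C_0h\big(|y_j|+h|\eta_j|\big),\tag{18}$$

$$|\zeta_{j+1}|\le\gamma|\zeta_j|+C_0h\big(|\Pi\eta_j|+h|\eta_j|\big).\tag{19}$$

Let $\Lambda=\max\{1,4C_0/\alpha\}$ and define

$$U(x)=\max\big\{|\zeta_1|,\ \Lambda|\Pi\eta_1|,\ \sqrt h\,|y_0|\big\}.$$

This depends only on $x=x_0$. By (8) and (9), $U(x)^2\asymp h\|x\|_P^2$. With $\tau_m=1-\gamma^m$, we claim that

$$U(x_m)\le(1-\tau_m/2)\,U(x),\qquad1\le m\le N.\tag{20}$$

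Let $\epsilon=\epsilon_0$ under rule (a) and $\epsilon=\epsilon_0h^{2/3}$ under rule (b). We take $h_0\le\epsilon_0\le1$, so that $h\le\sqrt\epsilon$ in both cases. If $x=0$, only the zero packet is feasible. Otherwise we scale so that $U(x)=1$. Then (5) gives $\Delta(u)\le C\epsilon$, and (12) gives $|\eta_j|\le C_1$ for $1\le j\le N+1$, with $C_1$ depending only on the data. We bound the three terms of $U(x_m)$, taking $\epsilon_0$ small.

First, $\sqrt h\,|y_m|\le\sqrt{\Delta(u)}\le1/2\le1-\tau_m/2$.

Second, since $h\sum_{j=1}^m\gamma^{m-j}=\tau_m/\alpha$, iterating (18) gives

$$\Lambda|\Pi\eta_{m+1}|\le(1-\tau_m)\Lambda|\Pi\eta_1|+C\Sigma_m+Ch\tau_m,\tag{21}$$

where $\Sigma_m=h\sum_{j=1}^m\gamma^{m-j}|y_j|\le C\sqrt\epsilon$. If $\Lambda|\Pi\eta_1|\le1/4$, the right side of (21) is at most $1/2$.

Otherwise $1/(4\Lambda)\le|\eta_1|\le C_1$. After division by $|\eta_1|$, hypothesis (H) holds with $\delta=1/(4\Lambda C_1)$ and with $C\epsilon$ in place of $\epsilon$. Lemma 4.8 gives $\mu^2\le C\epsilon_0^{2/3}$ under rule (a), and Lemma 4.7 gives $\mu^2\le C\epsilon_0$ under rule (b). Since $\tau_m\ge c\min\{mh,1\}$,

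$$\Sigma_m\le\min\{\mu mh,\ C\sqrt\epsilon\}\le C\epsilon_0^{1/3}\tau_m .$$

In either case, therefore, $\Lambda|\Pi\eta_{m+1}|\le1-\tau_m/2$.

Third, we now know that $|\Pi\eta_j|\le1/\Lambda$ for $1\le j\le N+1$. Iterating (19) gives

$$|\zeta_{m+1}|\le1-\tau_m+\frac{C_0}{\alpha}\Big(\frac1\Lambda+C_1h\Big)\tau_m\le1-\tau_m/2 .$$

This proves (20).

Since $Nh\ge T$, we have $\tau_m\ge cm/N$ for $m\le N$, so $U(x_m)\le e^{-cm/N}U(x)$. Applying this between successive arrivals gives $U(x(k))\le e^{-ck/N}U(x(0))$ for all $k$, and (7) follows. ∎

In the remaining sections, the plant, $Q$, $T$, $h$ and $N$ are as in Theorem 4.3, with $\epsilon_0$ and $h_0$ decreased if necessary.

## 5 Implementation via OMP

Rule (a) does not require an exact solution of $(\mathbf P_0)$. The OMP algorithm of [1] enlarges an index set $S$ greedily, recomputes $u_S$, and stops when $u_S$ is feasible. We add one step: compute $u_{S^\flat}$, and send whichever of $u_S$ and $u_{S^\flat}$ has the lower cost.

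**Theorem 5.1.** *Let Assumption 4.1 hold and let $0\le\mathcal E\le\epsilon_0P$. With the added step, OMP sends at most $|S|$ nonzero entries, and the closed loop satisfies (7).*

*Proof.* As in Remark 3.2, the packet is feasible and prompt, and has at most $|S|$ nonzero entries. Apply Theorem 4.3(a). ∎

The upper bounds on sparsity in the next section concern exact solutions of $(\mathbf P_0)$. We do not claim them for OMP.

## 6 Sparsity, Performance and Sharpness

### 6.1 Sparsity

**Proposition 6.1.** *Let $\mathcal E=\epsilon P$ with $0<\epsilon\le1$. Every solution of $(\mathbf P_0)$ has at most $C\epsilon^{-1/2}$ nonzero entries. If the plant is regular and $h^2\le\epsilon\le\epsilon_0$, then at some state every feasible packet has at least $c\epsilon^{-1/2}$ nonzero entries.*

*Proof.* Consider a run $[p,q)$ with $y_p=0$ and duration at most a small constant $d$. On it, $|y_j|\le C(j-p)h|\eta_p|$. Hence, for $p\le j\le q$,

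$$|\eta_j|\le\big(\gamma^{j-p}+C(j-p)^2h^2\big)|\eta_p|\le e^{-\alpha(j-p)h/2}|\eta_p|.$$

We may assume $h\le d/2$. Define $T_1$ by $e^{-\alpha T_1/2}=1/4$, and divide the positive integers into consecutive epochs $i=0,1,\dots$ of $\lceil T_1/h\rceil$ indices each. Let $0<\theta\le d/2$.

In each epoch with $2^i\theta\le d/2$, use an input to set $y$ to zero at the first index and then every $\lceil2^i\theta/h\rceil$ indices. Set the other inputs to zero. All the resulting runs have duration at most $d$, so in epoch $i$

$$|\eta_j|\le4^{-i}|\eta_1|,\qquad|y_j|\le C2^{-i}\theta|\eta_1|.$$

This epoch uses at most $C2^{-i}/\theta$ nonzero entries.

At the start of the first epoch with $2^i\theta>d/2$, we have $|\eta|\le C\theta|\eta_1|$. Set $y$ to zero once more, and steer the state to the origin with $n$ further entries, using (13). Truncated to length $N$, this sequence has at most $C/\theta$ nonzero entries and excess at most $C\theta^2|\eta_1|^2\le C\theta^2h\|x\|_P^2$. It is feasible for $\theta=c\sqrt\epsilon$, which proves the upper bound.

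For the lower bound, take the equilibrium $x_*$ of Proposition 4.2, with coordinates $(\eta_*,y_*)$. Then $\eta_1=\eta_*$ and $F\eta_*+gy_*=0$. Since $\|F^{-1}\|\le C$ and $|g|\asymp1$, we have $|y_*|\asymp|\eta_*|$. Applying $\Pi$ to the same equation and using (11), we obtain

$$|\Pi\eta_*|\ge c|\eta_*|,\qquad\|x_*\|_Q^2\asymp h\|x_*\|_P^2\asymp|\eta_*|^2.\tag{22}$$

After scaling, every feasible packet at $x_*$ satisfies (H) with $C\epsilon$, and Lemma 4.5 applies. ∎

This gives the last column of the table in Section 1. In particular, with $\mathcal E=\epsilon_0P$, the prompt solutions of $(\mathbf P_0)$ stabilize the loop with a number of nonzero entries bounded independently of $h$ and $N$.

### 6.2 Performance

Recall that $\|x(0)\|_P^2$ is the least cost attainable with dense inputs and a perfect channel.

**Proposition 6.2.** *Let Assumption 4.1 hold, let $(\kappa^\top,A_c)$ be observable, and let $0\le\mathcal E\le\epsilon P$ with $h^2\le\epsilon\le\epsilon_0$. If every packet is a prompt solution of $(\mathbf P_0)$, then*

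$$\sum_{k\ge0}\|x(k)\|_Q^2\le(1+C\epsilon)\|x(0)\|_P^2 .$$

*Proof.* By the Hautus test, $(f_0^\top,F_0)$ is observable, so the plant is regular and $\Pi=I$. Put $L_m=\sum_{j=0}^{m-1}\|x_j\|_Q^2$. We claim that $\sum_{j=1}^my_j^2\le C\epsilon L_m$ for $1\le m\le N$.

If $L_m\ge\|x\|_P^2/2$, this follows from (5). Otherwise $|\eta_1|^2\ge h\|x\|_P^2/2$, so after scaling (H) holds with $\delta=1$ and $2\epsilon$. Lemma 4.8 then gives $\sum_{j=1}^my_j^2\le C\epsilon mh\|x\|_P^2$. By (4), $\|x_j\|_P^2\ge\|x\|_P^2/2$ for $j<m$. Since $Q\ge chP$, we get $L_m\ge cmh\|x\|_P^2$, which proves the claim.

By (4) again, $(1-C\epsilon)L_m\le\|x\|_P^2-\|x_m\|_P^2$. Summing over the intervals between arrivals completes the proof. ∎

### 6.3 Sharpness

**Theorem 6.3.**

*(i) If the feasible packets are stabilizing for $\mathcal E=\epsilon P$, then $\epsilon\le Ch$. If the plant is regular and the feasible packets are stabilizing for some $\mathcal E\ge0$, of any form, then at some state every feasible packet has at least $ch^{-1/2}$ nonzero entries.*

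*(ii) Suppose that $A_c$ has a nonnegative real eigenvalue. There is an $\epsilon\in(0,Ch^{2/3}]$ such that, for $\mathcal E=\epsilon P$, some choice of solutions of $(\mathbf P_0)$ fails to stabilize the loop, even without dropouts.*

*(iii) For the plants in (ii), if $Nh\le2T$ and $\mathcal E\ge CP$, then no choice of solutions of $(\mathbf P_0)$ stabilizes the loop.*

*Proof.* (i) By Proposition 4.2(b) and (22), stability requires

$$x_*^\top\mathcal Ex_*<\|x_*\|_Q^2\le Ch\|x_*\|_P^2 .$$

This gives the first claim. Lemma 4.5, applied at $x_*$ with $\epsilon=Ch$, gives the second.

(ii) Let $v$ be a corresponding real eigenvector, so that $Av=\chi v$ with $1\le\chi\le1+Ch$. Since $(A_c,B_c)$ is controllable and $n\ge2$, the vector $v$ is not parallel to $B_c$. Its $\eta$-coordinate is therefore nonzero at $h=0$. If we scale $v$ so that $h\|v\|_P^2=1$, then $|\kappa_h^\top v|\le C$. A packet is feasible at $v$ exactly when $\Delta(u)\le\epsilon$.

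Given a packet $u$ at $v$ with $\Delta(u)\le1$, consider the delayed packet $u^d=(0,\chi u_1,\dots,\chi u_{N-1})$. Its predictions are $x_j^d=\chi x_{j-1}$, so

$$\Delta(u^d)\le\chi^2\big(h(\kappa_h^\top v)^2+\Delta(u)\big)\le\Delta(u)+C_2h.\tag{23}$$

Let $\Delta_s$ be the least excess at $v$ among packets with at most $s$ nonzero entries. Put $\epsilon_1=Kh^{2/3}$, where $K$ is a constant chosen below and $h$ is small enough that $\epsilon_1\le1/2$. By Proposition 6.1, at most $C\epsilon_1^{-1/2}$ of the numbers $\Delta_s$ exceed $\epsilon_1$. Hence $(\epsilon_1,2\epsilon_1)$ contains an open interval of length $c\epsilon_1^{3/2}=cK^{3/2}h$ that avoids all of them. Choose $K$ so that this length is at least $2C_2h$, and let $\epsilon$ be the midpoint of the interval.

The optimal value $s$ of $(\mathbf P_0)$ at $v$ then satisfies $\Delta_s\le\epsilon-C_2h$. By (23), delaying a packet that attains $\Delta_s$ gives another solution of $(\mathbf P_0)$, whose first entry is zero. By homogeneity, such a solution exists at every multiple of $v$. Using it at each step, without dropouts, gives $x(k)=\chi^kv$, which does not tend to zero.

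(iii) At $v$, the zero packet has excess $h\sum_{j=1}^N\chi^{2j}(\kappa_h^\top v)^2\le C$. For $\mathcal E\ge CP$ it is thus the only solution of $(\mathbf P_0)$ at every multiple of $v$. ∎

**Example 6.4.** The continuous-time aircraft model in [1, Section 6] is controllable and has a double eigenvalue at zero. It is therefore regular for every $Q$, and Theorem 6.3(ii) applies. Let $\epsilon^*$ be the supremum of those $\epsilon$ for which the solutions of $(\mathbf P_0)$ are stabilizing whenever $0<\mathcal E<\epsilon P$. For this model, $\epsilon^*\asymp h^{2/3}$ as $h\to0$, uniformly in $N\ge T/h$, whereas (6) certifies only order $h^2$.

## 7 Conclusion

For a rapidly sampled single-input plant whose horizon covers a fixed time, sparse PPC is stable far beyond the range that the cost constraint alone can certify. Prompt packets admit a constant relative tolerance, at which the sparsest ones have a bounded number of nonzero entries. For regular plants, arbitrary sparsest packets admit a tolerance of order $h^{2/3}$, and this order is sharp when $A_c$ has a nonnegative real eigenvalue.

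The constants $\epsilon_0$ and $h_0$ have not been computed, and for coarse sampling only Proposition 4.2 applies. As in [1], the inputs are unconstrained, and their amplitude can be of order $1/h$. Explicit constants, input limits and quantization of the nonzero entries remain to be studied.
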